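# A Short Proof of Bounded Regret for the Lexicographic Multiarmed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the multiarmed bandit with lexicographically ordered objectives. Hüyük and Tekin showed that when the expected rewards of an optimal arm are known, their algorithm OM-LEX has bounded expected regret in every objective. Their proof relies on a gap-dependent tail-sum estimate of Garivier, Ménard and Stoltz. We show that this estimate is unnecessary. The theorem follows, with a slightly better constant, from a count of selections, the inequality $\log x\le x$, and the confidence bound that is already needed for the optimal arm. We also correct the statement for gaps larger than 17, where the printed bound can be negative. Finally, we derive the companion bounds for near-optimal prior knowledge and for satisficing objectives from the same count.

## 1 Introduction

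In many sequential decision problems the criteria are ranked, and a lower criterion serves only to break ties in the higher ones. The lexicographic multiarmed bandit (Lex-MAB) of Hüyük and Tekin [1] models learning under such a ranking. Each arm returns a reward vector with $D$ coordinates, and regret is recorded separately in each coordinate.

The main theorem of [1] (Theorem 1 there) concerns a learner who knows the expected reward vector of an optimal arm. The algorithm OM-LEX tests every arm against this vector and selects one that passes. If none passes, it selects all arms in turn. The theorem bounds the expected regret uniformly in time: a suboptimal arm whose largest absolute gap is $g$ contributes a term of order $g^{-1}\log(1/g)$ for small $g$.

The existing proof uses two probabilistic estimates. The first says that a mean of $n$ samples errs by the test radius $c_n=\sqrt{4\log n/n}$, in a given direction, with probability at most $n^{-2}$. It controls how often the optimal arm fails. The second bounds, in terms of $g$, the sum over $n$ of the probabilities that a suboptimal arm passes. This is the technical part of the proof, and it is imported from [2] as Fact 1 of [1].

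We use the first estimate for both arms. Once $2c_n\le g$, a suboptimal arm can pass only through an error of size $c_n$, so its remaining passes number at most $\sum_{n\ge2}n^{-2}<1$ in expectation. The bound in [1] already has room for this term, because it allots $2D$ to the probability that the optimal arm fails at $n=1$. The dependence on the gap is thereby reduced to a one-line deterministic inequality.

Section 2 describes earlier work and what we take from it. Section 3 sets up the problem, Section 4 states the algorithms and the bounds, and Section 5 concludes. Complete proofs are in the appendix, where the main theorem is proved in Section A.2.

## 2 Related Work

Bounded regret under prior knowledge goes back to Lai and Robbins [3]. For two arms with known optimal mean and known gap, Bubeck, Perchet and Rigollet [4] analyze a policy that exploits when a test is passed and otherwise selects both arms. Garivier, Ménard and Stoltz [2, Theorem 9] dispense with knowledge of the gap by using the shrinking radius $c_n$. Hüyük and Tekin [1] extend that algorithm and its analysis to several objectives. A journal version appeared as [5]; our theorem numbers and comparisons refer to [1].

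The closest argument to ours is that of [1] together with [2]. To obtain the tail-sum estimate, [2] introduces the index from which $c_n\le g/2$, applies a Chernoff bound at level $g/2$ beyond it, and compares the resulting series with an integral. It then bounds the index through a root of $x=16g^{-2}\log x$, by finding a crude estimate of the root and substituting it back.

Our proof of the main theorem needs no tail bound at level $g/2$, no gap-dependent series and no implicit equation. It keeps two ideas of the earlier proofs: exploration is charged to failures of the optimal arm [4, 2, 1], and the radius is compared with half the gap [2]. The remaining tools are also standard. Excluding an arm once its confidence interval is shorter than its gap is familiar from the analysis of UCB [6]. Linear upper bounds on the logarithm are used in a similar way in [7]. Drawing all rewards in advance, which replaces the stopping times and time shifts of [1], is a textbook device [8].

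Later work gives constant satisficing regret for a single objective [9, 10] and gap-dependent bounds for lexicographic elimination methods [11]. These results concern other algorithms and do not give the bound considered here.

## 3 Problem Formulation

**System Model:** There is a finite arm set $\mathcal A$ and a set of objectives $\mathcal D=\{1,\dots,D\}$. For each arm $a$, draw in advance an i.i.d. sequence of reward vectors with mean $(\mu_a^1,\dots,\mu_a^D)$, independently across arms. The $n$th selection of $a$ reveals the $n$th vector of its sequence. This gives the same distribution of play as drawing rewards round by round.

Each centered coordinate $X$ of a reward is 1-sub-Gaussian: $\mathbb E[e^{\lambda X}]\le e^{\lambda^2/2}$ for all real $\lambda$. The coordinates of a reward may be dependent. We write $\hat\mu^j_{a,n}$ for the average of coordinate $j$ over the first $n$ vectors of arm $a$. We write $a(t)$ for the arm selected in round $t$, and $M_a$ for the total number of selections of $a$ when the learner runs forever.

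**Lexicographic Optimality:** Let $\mathcal A_*^0=\mathcal A$, and let $\mathcal A_*^i$ be the set of maximizers of $\mu_a^i$ over $\mathcal A_*^{i-1}$. The arms in $\mathcal A_*^D$ are optimal, and the others are suboptimal. We fix an optimal arm $*$ and put

$$\mathcal S_*^i=\mathcal A_*^{i-1}\setminus\mathcal A_*^i,\qquad \Delta_a^i=\mu_*^i-\mu_a^i,\qquad \nabla_a^{\max}=\max_{j\in\mathcal D}|\Delta_a^j|.$$

Every suboptimal arm $a$ lies in exactly one $\mathcal S_*^i$, and $\Delta_a^i>0$ for that $i$.

**Types of Prior Knowledge:**

**(Case 1)** The values $\mu_*^i$ are known. After subtracting them from the rewards, we have $\mu_*^i=0$ and $\nabla_a^{\max}=\max_j|\mu_a^j|$.

**(Case 2)** Thresholds $\eta_i=\mu_*^i-\delta_i$ are known, where $\delta_i>0$ and $\delta_i<\Delta_a^i$ for all $a\in\mathcal S_*^i$. After subtracting them from the rewards, we have $\eta_i=0$ and $\mu_*^i>0$. Every suboptimal arm then has

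$$g_a:=\max_j(\Delta_a^j-\delta_j)=\max_j(-\mu_a^j)>0.$$

**Regret Definitions:** The priority-based regret in objective $i$ is

$$\mathrm{Reg}^i_{pb}(T):=\sum_{t=1}^T\Delta^i_{a(t)}\,\mathbb I\{a(t)\in\mathcal S_*^i\}\ \le\ \sum_{a\in\mathcal S_*^i}\Delta_a^iM_a. \tag{1}$$

The priority-free regret $\mathrm{Reg}^i_{pf}(T)$ is the same sum over rounds without the indicator.

## 4 Learning Algorithms and Regret Bounds

**The Algorithm for Case 1:** Let $c_n=\sqrt{4\log n/n}$. An arm $a$ *passes at sample size $n$* if $|\hat\mu^j_{a,n}|<c_n$ for all $j\in\mathcal D$, and *fails* at $n$ otherwise.

> **OM-LEX** [1]. Select every arm once. Then repeat:
>
> 1. Test every arm at its current sample size.
> 2. If some arm passes, select a passing arm uniformly at random (an *exploitation*).
> 3. Otherwise, select every arm once (a *sweep*).

We write $\log^+x=\max\{\log x,0\}$ and, for $g>0$,

$$L(g)=\frac{36}{g^2}\log^+\frac{12}{g}.$$

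**Theorem 1.** *Under OM-LEX in Case 1, every suboptimal arm satisfies $\mathbb E[M_a]\le \frac{\pi^2}{3}D+1+L(\nabla_a^{\max})$. Consequently, for all $i\in\mathcal D$ and $T\ge1$,*

$$\mathbb E[\mathrm{Reg}^i_{pb}(T)]\le\sum_{a\in\mathcal S_*^i}\left(\Big(\frac{\pi^2}{3}D+1\Big)\Delta_a^i+\frac{36}{\nabla_a^{\max}}\log^+\frac{12}{\nabla_a^{\max}}\right).$$

Theorem 1 of [1] is this regret bound with $\log(17/\nabla_a^{\max})$ in place of $\log^+(12/\nabla_a^{\max})$. Our term is at most theirs whenever their logarithm is nonnegative.

**Remark 1.** For gaps above 17, the statement in [1] needs the positive part. Take two arms with means $(0,0)$ and $(-0.01,-34)$. The printed bound for objective 1 is $0.01\,(2\pi^2/3+1)-\frac{36}{34}\log2<0$, whereas the regret is nonnegative. Theorem 1 implies the corrected statement for all gaps.

**The Algorithm for Case 2:** NOM-LEX [1] follows the same steps with a one-sided test: arm $a$ passes at $n$ if $\hat\mu^j_{a,n}>-c_n$ for all $j\in\mathcal D$.

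**Theorem 2.** *Under NOM-LEX in Case 2, every suboptimal arm satisfies $\mathbb E[M_a]\le\frac{\pi^2}{6}D+1+36g_a^{-2}\log(17/g_a)$. Consequently, for all $i\in\mathcal D$ and $T\ge1$,*

$$\mathbb E[\mathrm{Reg}^i_{pb}(T)]\le\sum_{a\in\mathcal S_*^i}\left(\Big(\frac{\pi^2}{6}D+1\Big)\Delta_a^i+\frac{36\Delta_a^i}{g_a^2}\log\frac{17}{g_a}\right).$$

This is Theorem 2 of [1] exactly as printed. Its additive constant leaves less room, so here we retain the geometric series of [4, 2]. Our proof includes the range $g_a>17$, where Fact 1 of [1] cannot be used because its right-hand side is negative.

## 5 Conclusion and Future Work

We proved the regret bound for OM-LEX from a single confidence bound. The proof uses the sample means only through the fact that a one-sided error of size $c_n$ has probability at most $n^{-2}$. Theorem 1 therefore remains valid for any estimator, computed from the first $n$ rewards of an arm, that has this property. The prior-free $\tilde O(T^{2/3})$ bound in [1] is a separate result about a different algorithm, and we have not treated it. It would be interesting to know whether a similar count applies when the optimal means are known in only some objectives, a setting proposed in [1].

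## References

[1] A. Hüyük and C. Tekin, "Lexicographic multiarmed bandit," arXiv:1907.11605, 2019.

[2] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, no. 2, pp. 377–399, 2019.

[3] T. L. Lai and H. Robbins, "Optimal sequential sampling from two populations," *Proc. Natl. Acad. Sci. USA*, vol. 81, pp. 1284–1286, 1984.

[4] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *Proc. COLT*, 2013.

[5] A. Hüyük and C. Tekin, "Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives," *Machine Learning*, vol. 110, pp. 1233–1266, 2021.

[6] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[7] A. Antos, V. Grover, and C. Szepesvári, "Active learning in heteroscedastic noise," *Theoretical Computer Science*, vol. 411, pp. 2712–2728, 2010.

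[8] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[9] T. Michel, H. Hajiabolhassan, and R. Ortner, "Regret bounds for satisficing in multi-armed bandit problems," *Transactions on Machine Learning Research*, 2023.

[10] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits," in *Proc. ICLR*, 2025.

[11] B. Xue, Y. Wan, Z. Lu, and Q. Zhang, "Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits," in *Proc. AAAI*, 2026.

## A Appendix

### A.1 Additional Results

The bounds on $\mathbb E[M_a]$ also give Theorems 4–6 of [1]. Theorems 4 and 6 need the positive part, by the example in Remark 1.

**Corollary 1.** *The regret bounds of Theorems 1 and 2 hold for $\mathrm{Reg}^i_{pf}(T)$ if the sums are taken over all arms with $\Delta_a^i>0$.*

*Proof.* These arms are suboptimal, and $\mathrm{Reg}^i_{pf}(T)\le\sum_{a:\Delta_a^i>0}\Delta_a^iM_a$. ∎

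**Corollary 2.** *Let $\eta_1,\dots,\eta_D$ be any thresholds such that some arm $*$ has $\mu_*^j\ge\eta_j$ for all $j$, and put $g_a=\max_j(\eta_j-\mu_a^j)$. With these thresholds, NOM-LEX satisfies, for all $i$ and $T$,*

$$\mathbb E\sum_{t=1}^T(\eta_i-\mu^i_{a(t)})^+\le\sum_{a:\,\mu_a^i<\eta_i}\left(\Big(\frac{\pi^2}{6}D+1\Big)(\eta_i-\mu_a^i)+\frac{36}{g_a}\log^+\frac{17}{g_a}\right).$$

*Proof.* The proof of the bound on $\mathbb E[M_a]$ in Section A.3 uses only $\mu_*^j\ge\eta_j$ and $g_a>0$. Multiply that bound by $\eta_i-\mu_a^i\in(0,g_a]$ and sum. ∎

### A.2 Proof of Theorem 1

**Counting selections.** Let $P_a$ be the number of sample sizes at which $a$ passes, and $F_*$ the number at which $*$ fails. An exploitation of $a$ occurs at a sample size where $a$ passes, and it increases that sample size. So there are at most $P_a$ of them. A sweep starts at a sample size where $*$ fails, and it increases that sample size. So there are at most $F_*$ sweeps. Including the initial selection,

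$$M_a\le1+P_a+F_*. \tag{2}$$

**The radius.** For $g>0$,

$$n\ge L(g)\quad\Longrightarrow\quad 2c_n\le g, \tag{3}$$

because $\log x\le x$ gives

$$n(2c_n)^2=16\log n=32\log\frac{12}{g}+16\log\frac{ng^2}{144}\le\frac89ng^2+\frac19ng^2.$$

**The confidence bound.** Fix an arm $b$, an objective $j$, a sign $\sigma=\pm1$ and $x\ge0$. Markov's inequality applied to $\exp\big(nx\sigma(\hat\mu^j_{b,n}-\mu_b^j)\big)$ gives

$$\mathbb P\big(\sigma(\hat\mu^j_{b,n}-\mu_b^j)\ge x\big)\le e^{-nx^2/2}. \tag{4}$$

In this section we use it only at $x=c_n$, where the right-hand side equals $n^{-2}$.

**Taking expectations.** Put $s=\sum_{n\ge2}n^{-2}=\pi^2/6-1<1$. Since $c_1=0$, every arm fails at $n=1$. For $n\ge2$, arm $*$ has mean zero and so fails with probability at most $2Dn^{-2}$. Hence

$$\mathbb E[F_*]\le1+2Ds.$$

Let $a$ be suboptimal, put $g=\nabla_a^{\max}$, and choose $j$ and $\sigma$ with $\sigma\mu_a^j=-g$. If $a$ passes at some $n\ge L(g)$, then (3) gives

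$$\sigma(\hat\mu^j_{a,n}-\mu_a^j)>g-c_n\ge c_n.$$

For each such $n$ this has probability at most $n^{-2}$. At most $L(g)$ positive integers are smaller than $L(g)$, so

$$\mathbb E[P_a]\le L(g)+s.$$

By (2) and $1+s<2\le2D$,

$$\mathbb E[M_a]\le1+L(g)+(1+s)+2Ds\le1+L(g)+\frac{\pi^2}{3}D.$$

The regret bound follows from (1) and $\Delta_a^i\le g$. ∎

### A.3 Proof of Theorem 2

The proof of (2) does not depend on the form of the test, so it applies to NOM-LEX. We bound its two random terms.

Put $g=g_a$ and choose $j$ with $\mu_a^j=-g$. By (3), a pass at $n\ge L(g)$ requires $\hat\mu^j_{a,n}-\mu_a^j>g/2$. By (4) and $\sum_{n\ge1}e^{-ng^2/8}=(e^{g^2/8}-1)^{-1}\le8/g^2$,

$$\mathbb E[P_a]\le L(g)+\frac8{g^2}\le\frac{36}{g^2}\log\frac{17}{g}+\frac{36}{g^2}\log^+\frac{g}{12}\le\frac{36}{g^2}\log\frac{17}{g}+\frac1{16}. \tag{5}$$

The second inequality uses $8\le36\log(17/12)$. The third uses $\log^+u\le u/2$ with $u=g^2/144$.

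Now fix any objective $k$ and let $q_n=\mathbb P(\hat\mu^k_{*,n}-\mu_*^k\le-c_n)$. Since $\mu_*^k\ge0$, arm $*$ violates the condition for objective $k$ at sample size $n$ with probability at most $q_n$, and $q_n\le n^{-2}$ by (4). This already proves the theorem when $g\le12$, since the $\log^+$ term in (5) then vanishes.

To cover all gaps, we recover $1/16$ from $q_1+q_2$. Let $X_1,X_2$ be the first two centered rewards of $*$ in objective $k$, and let $p=\mathbb P(X_1>0)$. Sub-Gaussianity gives $\mathbb E[X_1^2]\le1$, so $\mathbb E[X_1^-]=\mathbb E[X_1^+]\le\sqrt p$ by the Cauchy–Schwarz inequality. With $y=2c_2=\sqrt{8\log2}$, Markov's inequality yields

$$q_1+q_2\le1-p+\mathbb P(X_1^-+X_2^-\ge y)\le1-p+\frac{2\sqrt p}{y}\le1+\frac1{y^2}\le1+\frac14-\frac1{16}.$$

Thus $\sum_{n\ge1}q_n\le\pi^2/6-1/16$. Summing over the objectives gives

$$\mathbb E[F_*]\le\frac{\pi^2}{6}D-\frac1{16}. \tag{6}$$

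Substituting (5) and (6) into (2) bounds $\mathbb E[M_a]$ as claimed, and (1) gives the regret bound. ∎
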